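# Partial-State DADS Control Beyond the Matching Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Deadzone-Adapted Disturbance Suppression (DADS) brings the measured state of a plant to an assigned neighborhood of the origin, with a bounded adaptive gain, although no bounds for the disturbances and parameters are known. With unmeasured dynamics present, this was known for matched uncertainty and a smoothly stabilizable nominal system. We replace matching by a weaker requirement: the uncertainty must be tangent to every submanifold to which the control vector fields are tangent. For bracket-generating systems it may therefore act in every direction.

We assume that the nonlinearities have known growth, that the unmeasured dynamics are practically input-to-state stable with a known gain from the measured state, and that a control Lyapunov function exists relative to the tangent directions. A smooth time-invariant feedback with one adaptive gain and one phase variable then achieves DADS. The tangency condition is also necessary, if the resulting estimates are to hold for all admissible drifts and set points. When switching is allowed, the Lyapunov hypothesis can be weakened to an asymptotic controllability condition, which is again necessary. An explicit controller is given for a nonholonomic integrator coupled with an unknown reaction-diffusion equation.

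## 1. Introduction

An adaptive controller has to tolerate disturbances and neglected dynamics. Classical remedies include a deadzone in the update law [23], its combination with a monotone high gain [8], gain assignment and small-gain arguments [10, 24], and leakage [9]. The DADS scheme of Karafyllis and Krstic [11, 12] joins nonlinear damping to a single gain that is adapted outside a deadzone. Its asymptotic accuracy is assigned by the designer and does not depend on the size of the uncertainty, and neither the gain nor the state drifts.

Our starting point is Theorem 1 of [13]. It establishes these properties for single-input plants with unmeasured dynamics, when all uncertainty enters along the control vector field and the nominal system has a smooth stabilizer. Three extensions have appeared since. Matched multi-input systems with unknown input coefficients are treated in [14], by full-state feedback. A scalar measured state coupled with infinite-dimensional dynamics is treated in [15]. Strict-feedback systems are treated in [16], where the uncertainty is unmatched but only an output is regulated. In these works the whole measured state is regulated only when the uncertainty is matched and the nominal system has a smooth Control Lyapunov Function (CLF). Some restriction is unavoidable, since [11] exhibits unmatched systems for which suppression is impossible. The problem of characterizing the admissible systems is raised at the end of [13].

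This paper identifies the exact replacements for both hypotheses.

* **Matching is replaced by orbit matching** (Theorem 1). The uncertainty may act along all iterated Lie brackets of the control vector fields, and the CLF inequality is needed only where these directions give no descent. No analyticity, constant rank or bound on the bracket length is assumed. The controller keeps the update law of [13] and has one additional state.
* **Orbit matching cannot be weakened** (Theorem 2). If it fails at one point, the conclusion of Theorem 1 fails for some globally asymptotically stable drift, for every controller.
* **Smooth stabilizability is replaced by asymptotic controllability** (Theorem 3). This requires a switched controller. Given the other hypotheses, the controllability condition is necessary and sufficient. It enlarges the class of [13] even for matched single-input plants.

Several ideas in the proofs come from earlier work. Oscillatory feedback along Lie brackets is classical: see Coron [6] for driftless systems, Morin and Samson [20] for practical stabilization by transverse functions with a known drift, and [7] for bounded drifts under the full rank condition. Lyapunov inequalities involving brackets appear in [21]. Our Lemma 1 is a local form of Sussmann's orbit theorem [25]. Lemma 2 combines the return method of [6] with Mazenc's construction of strict Lyapunov functions [19], and the use of a phase velocity as an extra input comes from [20]. Lemma 4 uses the small-gain argument of [10] and the deadzone argument of [11, 13]. Feedback design from asymptotic controllability goes back to [5, 2], and to [18] for matched disturbances. The tubes in the proof of Theorem 3 follow [2] and the control with a guide of [17]. The contribution here is the exact condition on the uncertainty directions, together with global suppression under that condition when no bounds are known.

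Section 2 states and discusses the results. Section 3 gives an explicit design with an infinite-dimensional unmeasured state. The proofs are in Section 4, and Section 5 concludes.

**Notation and Basic Notions.**

* $\mathbb{R}_+=[0,+\infty)$, $s^+=\max(s,0)$ and $\mathbb S=\mathbb R/2\pi\mathbb Z$. A prime denotes transposition, and $|\cdot|$ is the Euclidean or induced norm. Smooth means $C^\infty$.
* $\|d\|_I$ is the essential supremum of $|d|$ on $I$, and $\|d\|_\infty=\|d\|_{\mathbb R_+}$. Upper limits of measurable signals are essential upper limits.
* Gradients are row vectors. For $W(x,\vartheta)$ with $\vartheta\in\mathbb S$, $\nabla W$ is the gradient in $x$ and $W_\vartheta$ is the derivative in $\vartheta$. We write $\nabla V\perp\mathcal D$ when $\nabla V$ annihilates the subspace $\mathcal D$.
* $e^{tX}$ is the local flow of the vector field $X$. For a local diffeomorphism $\Psi$, we set $\Psi^*X(y)=D\Psi(y)^{-1}X(\Psi(y))$.
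* $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual comparison classes.

We use the following standard fact (see, e.g., [1]).

**(F)** Let $\phi:\mathbb R_+^2\to\mathbb R_+$ satisfy $\phi(s,t)\le\kappa(s)$ for some $\kappa\in\mathcal K$. If $\phi(s,t)\to0$ as $t\to+\infty$, uniformly for bounded $s$, then $\phi$ is bounded above by a function of class $\mathcal{KL}$.

The abbreviations p-ISS, p-IOS and p-UBIBS stand for practical input-to-state stability, practical input-to-output stability and the practical uniform bounded-input-bounded-state property, as in [13]. Every estimate that we need is written out.

## 2. Main Results

Consider the plant

$$\dot y=f(y)+g(y)B(y,w,d)u+P(y)\Delta(y,w,d),\tag{2.1}$$

$$\dot w=h(y,w,\delta).\tag{2.2}$$

The state $y\in\mathbb R^n$ is measured, the state $w\in\mathbb R^l$ is not, and $u\in\mathbb R^m$ is the control. All mappings are smooth, and $B+B'$ is positive definite everywhere. The columns of $g$ are $g_1,\dots,g_m$, and those of $P$ are the directions of the uncertainty.

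The vector signals $d,\delta\in L^\infty$ collect the disturbances and the unknown, possibly time-varying, parameters. They may have components in common, and no bounds for them are known. Unknown positive input coefficients are covered by $B=\operatorname{diag}(\exp(d_1),\dots,\exp(d_m))$.

By continuity there is a continuous non-decreasing function $\mu:\mathbb R_+\to[1,+\infty)$ such that

$$|\Delta(y,w,d)|\le\mu(s),\qquad v'B(y,w,d)v\ge |v|^2/\mu(s)\tag{2.3}$$

for all $v\in\mathbb R^m$, whenever $\max(|y|,|w|,|d|)\le s$.

Call a smooth embedded submanifold $N\subseteq\mathbb R^n$, not necessarily closed, *$g$-tangent* if $g_i(y)\in T_yN$ for all $y\in N$ and all $i$. Define

$$\mathcal D(y):=\bigcap\{T_yN:\ N\text{ is $g$-tangent and }y\in N\}.\tag{2.4}$$

Let $\mathcal L(y)$ be the span at $y$ of the $g_i$ and all their iterated Lie brackets. Brackets of tangent fields are tangent, so

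$$\operatorname{span}\{g_1(y),\dots,g_m(y)\}\subseteq\mathcal L(y)\subseteq\mathcal D(y).$$

We have $\mathcal L(y)=\mathcal D(y)$ if $\dim\mathcal L$ is constant near $y$ (Frobenius) or if $g$ is analytic (Nagano [22]), because $\mathcal L$ then has an integral manifold through $y$.

We use the following assumptions.

**(H1) Orbit matching.** *For every $y\in\mathbb R^n$, the columns of $P(y)$ belong to $\mathcal D(y)$.*

**(H2) p-ISS of the unmeasured dynamics.** *There exist $\beta_w\in\mathcal{KL}$, $\gamma_1\in\mathcal K_\infty$ and a continuous non-decreasing $\gamma_2:\mathbb R_+\to\mathbb R_+$ such that, for continuous $y$ and $\delta\in L^\infty$, the solutions of (2.2) satisfy, for $t\ge t_0$,*

$$|w(t)|\le\max\Big(\beta_w(|w(t_0)|,t-t_0),\ \gamma_1(\|y\|_{[t_0,t]}),\ \gamma_2(\|\delta\|_{[t_0,t]})\Big).\tag{2.5}$$

**(H3) CLF relative to $\mathcal D$.** *There exist a smooth, positive definite, radially unbounded $V$ and a continuous positive definite $Q$ such that*

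$$\nabla V(y)\perp\mathcal D(y)\ \Longrightarrow\ \nabla V(y)f(y)\le-Q(y).\tag{2.6}$$

The plant of [13] is the case $m=1$, $B=1$, $P=g$, with $\Delta$ linear in the unknown signals. Assumption (A) of [13] implies all three hypotheses: (H1) is trivial, and inequalities (2.4) and (2.3) of that paper give (H2) and (H3), respectively.

As in [13], the strength of the interconnection may be unknown. For instance, $\dot w=-w+\delta y$ satisfies (H2), because $|\delta y|\le\max(\delta^2,y^2)$.

The controller is

$$u=-K(y,z)\big(\nabla_yW(y,z,\vartheta)g(y)\big)',\qquad\dot\vartheta=-K(y,z)W_\vartheta(y,z,\vartheta),\tag{2.7}$$

$$\dot z=\Gamma\exp(-z)\big(V(y)-\varepsilon\big)^+,\tag{2.8}$$

with states $z\in\mathbb R$ and $\vartheta\in\mathbb S$. The update law (2.8) is that of [13]. The function $W$ will be a small phase-dependent perturbation of $V$. The design uses $B,\Delta,h$ only through $\mu$ and $\gamma_1$.

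Fix $\gamma\in\mathcal K_\infty$ with $\gamma_1(|y|)\le\gamma(V(y))$ for all $y$, and put

$$U(y,w):=\max\big(V(y),\tfrac12\gamma^{-1}(|w|)\big).$$

Along a solution, the excess of the uncertainty over the gain is

$$E(t_0,t):=\Big(\max\big(\|w\|_{[t_0,t]},\|d\|_{[t_0,t]}\big)-\exp(z(t_0))\Big)^+.$$

**Theorem 1:** *Let (H1), (H2), (H3) hold. Then there exist $\beta,\omega\in\mathcal{KL}$, with $\beta(s,0)=s$, that have the following property. For all $\varepsilon,\Gamma>0$ and $\rho\in\mathcal K_\infty$ there exist smooth functions $W$ and $K>0$ and a continuous function $Z$ such that, for every initial state $(y_0,w_0,z_0,\vartheta_0)$ and all $d,\delta\in L^\infty$, the solution of (2.1), (2.2), (2.7), (2.8) exists on $\mathbb R_+$, the signals $u$ and $\dot\vartheta$ are bounded, and for all $t\ge0$*

$$\limsup_{t\to+\infty}V(y(t))\le\varepsilon,\tag{2.9}$$

$$\limsup_{t\to+\infty}|w(t)|\le\max\Big(\gamma(\varepsilon),\ \gamma_2\big(\limsup_{t\to+\infty}|\delta(t)|\big)\Big),\tag{2.10}$$

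$$U(y(t),w(t))\le\max\Big(\omega(U(y_0,w_0),t),\ \varepsilon,\ \rho\big((\|d\|_\infty-\exp(z_0))^+\big),\ \gamma^{-1}(\gamma_2(\|\delta\|_\infty))\Big),\tag{2.11}$$

$$z_0\le z(t)\le Z(y_0,w_0,z_0,\|d\|_\infty,\|\delta\|_\infty),\tag{2.12}$$

$$V(y(t))\le\max\big(\beta(V(y_0),t),\ \rho(E(0,t))\big)+\varepsilon/4.\tag{2.13}$$

Estimates (2.9)–(2.12) are the counterparts of the four estimates of Theorem 1 in [13]. They give disturbance suppression, an asymptotic bound for $w$, p-IOS and p-UBIBS. In addition, the gain $\rho$ of $d$ is an arbitrary prescribed function. Estimate (2.13) bounds the overshoot of $V$ by $\varepsilon/4$ as long as $|w|$ and $|d|$ do not exceed $\exp(z_0)$.

If $\mathcal L(y)=\mathbb R^n$ for all $y$, then (H1) holds with $P=I$, and (H3) holds with $V=Q=|y|^2$ for every $f$. *For bracket-generating systems, Theorem 1 therefore needs neither a matching nor a stabilizability hypothesis.*

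Full rank is not required. The system

$$\dot y_1=u_1+\Delta_1,\quad\dot y_2=u_2+\Delta_2,\quad\dot y_3=y_1u_2-y_2u_1+\Delta_3,\quad\dot y_4=y_4^2+y_3$$

has $\mathcal D=\mathbb R^3\times\{0\}$. It satisfies (H1), and it satisfies (H3) with $V=Q=y_1^2+y_2^2+y_4^2+(y_3+y_4+y_4^2)^2$.

Theorem 1 of [13] also contains a conditional statement on exact convergence, which we do not extend to unmatched plants. For the plants of [13] it can be retained together with (2.9)–(2.13), as explained after the proof of Theorem 1.

The next result shows that (H1) is sharp, already for systems of the form

$$\dot y=f(y)+g(y)u+P(y)d.\tag{2.14}$$

**Theorem 2:** *Let $g,P$ be smooth, and suppose that some column of $P(\bar y)$ does not belong to $\mathcal D(\bar y)$.*

*(a) There exist $y^*\in\mathbb R^n$, a smooth $f$, a smooth $V$, a number $\varepsilon>0$ and a constant $d$ with the following properties. The function $V(y^*+\cdot)$ is positive definite and radially unbounded, and $\nabla Vf=-2V$. No locally bounded input produces a solution of (2.14) on $\mathbb R_+$ with*

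$$y(0)=\bar y,\qquad\sup_{t\ge0}V(y(t))\le V(\bar y)+\varepsilon,\qquad\limsup_{t\to+\infty}V(y(t))\le\varepsilon.$$

*(b) Suppose also that $\dim\mathcal L$ is constant near $\bar y$. Then there is $r>0$ such that, for every smooth $f$, there is a constant $d$ for which all solutions of (2.14) on $\mathbb R_+$ with locally bounded input satisfy $\limsup_{t\to+\infty}|y(t)-\bar y|\ge r$.*

Under (H1), the solution excluded in (a) exists: move $y^*$ to the origin and use (2.9) and (2.13) with $\exp(z_0)\ge|d|$. Hence *a pair $(g,P)$ admits the conclusion of Theorem 1, for all set points and all $f,V$ satisfying (H3) about that point, if and only if (H1) holds.* When $\dim\mathcal L$ is constant, part (b) shows that (2.9) alone, required at all set points, forces (H1).

We now turn to (H3). Consider the system

$$\dot\xi=f(\xi)+g(\xi)v_1+P(\xi)v_2,\tag{2.15}$$

in which both $v_1$ and $v_2$ are controls.

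**(H4) Asymptotic controllability.** *There exists $\beta_0\in\mathcal{KL}$ such that, for every $\xi(0)\in\mathbb R^n$ and every $r>0$, some locally bounded measurable $v_1,v_2$ give $|\xi(t)|\le\beta_0(|\xi(0)|,t)+r$ for all $t\ge0$.*

This open-loop condition holds in particular when $\dot\xi=f(\xi)+g(\xi)v_1$ is globally asymptotically controllable.

A *switched DADS controller* consists of numbers $T_j\ge1$ and smooth functions $V_j(y,\tau)$, $W_j(y,\tau,z,\vartheta)$ and $K_j(y,\tau,z)>0$, for $j=1,2,\dots$. The sets $\{y:V_j(y,0)<1/4\}$ are required to cover $\mathbb R^n$. It operates as follows.

* At $t=0$ and at every switching time, it sets $\tau=0$ and selects the least $j$ with $V_j(y,0)<1/4$.
* Between switchings it applies $\dot\tau=1$, (2.7) with $W_j,K_j$, and (2.8) with $V(y)=|y|$. The states $z,\vartheta$ are never reset.
* It switches as soon as $\tau=T_j$ or $V_j(y,\tau)=1$.

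**Theorem 3:** *Let (H1), (H2) hold, and put $V(y)=|y|$ and $\gamma=\gamma_1$. Then (H4) is equivalent to the existence of $\beta,\omega\in\mathcal{KL}$ with the following property. For all $\varepsilon,\Gamma>0$ and $\rho\in\mathcal K_\infty$ there exist a switched DADS controller and a continuous function $Z$ such that, for every initial state and all $d,\delta\in L^\infty$:*

* *the closed-loop solution exists on $\mathbb R_+$, and $u,\dot\vartheta$ are bounded;*
* *the times between switchings have a positive lower bound, which may depend on the solution;*
* *estimates (2.9)–(2.13) hold.*

Switching cannot be omitted from Theorem 3. Take Artstein's example [3], $\dot y=y^2u$ with $y\in\mathbb C\cong\mathbb R^2$ and $u\in\mathbb R$. Since $\frac d{dt}(1/y)=-u$, the controls $u=\pm1$ give (H4) with $\beta_0(s,t)=s/\sqrt{1+s^2t^2}$. On the other hand, $\operatorname{Im}(1/y)$ is conserved, and the solutions starting at $\pm1$ stay on their half-axes. Suppose that solutions depend continuously on $y_0$. Then at each time some solution with $|y_0|=1$ has $\operatorname{Re}(1/y)=0$, and hence $|y|\ge1$. This contradicts (2.13) for small $\varepsilon$.

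The proofs rest on two geometric lemmas, proved in Section 4. A *word* is a composition $\Psi=e^{t_\nu g_{i_\nu}}\circ\dots\circ e^{t_1g_{i_1}}$, and its *length* is $|t_1|+\dots+|t_\nu|$.

**Lemma 1:** *For $r>0$, let $\mathcal E_r(y)$ be the span of the vectors $\Psi^*g_i(y)$, where $1\le i\le m$ and $\Psi$ is a word of length less than $r$ that is defined at $y$. Then $\mathcal D(y)\subseteq\mathcal E_r(y)$.*

Below, $x\in\mathbb R^{n+k}$ is an extended state whose first $n$ components are $y$. We regard $g$, $P$ and $\mathcal D$ as objects on $\mathbb R^{n+k}$ whose last $k$ components vanish.

**Lemma 2:** *Let $V\in C^\infty(\mathbb R^{n+k})$. Let $\Omega$ be an open set at no point of which $\nabla V(x)\perp\mathcal D(y)$, and let $S\subseteq\Omega$ be closed in $\mathbb R^{n+k}$. For every continuous $\eta:\mathbb R^{n+k}\to(0,+\infty)$ there exists $W\in C^\infty(\mathbb R^{n+k}\times\mathbb S)$ such that*

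$$|W-V|+|\nabla W-\nabla V|\le\eta\quad\text{on }\mathbb R^{n+k}\times\mathbb S,\tag{2.16}$$

$$|\nabla Wg|^2+W_\vartheta^2>0\quad\text{on }S\times\mathbb S.\tag{2.17}$$

Thus one phase variable turns descent along $\mathcal D$ into descent along the actual inputs $(u,\dot\vartheta)$, however many brackets are involved.

## 3. DADS can be explicit for a nonholonomic plant coupled with a PDE

The function $W$ of Theorem 1 comes from a covering argument. In specific cases it can be written down, and the unmeasured state may be infinite-dimensional. We couple the reaction-diffusion equation of Section 3 of [13] with the nonholonomic integrator:

$$\begin{aligned}&w_t=pw_{xx}+\theta_1b(x,y),\qquad w(t,0)=w(t,1)=0,\\&\dot y=g_1(y)u_1+g_2(y)u_2+\theta_2L(w,y)+d.\end{aligned}\tag{3.1}$$

Here $y,d\in\mathbb R^3$, $g_1=(1,0,-y_2)'$ and $g_2=(0,1,y_1)'$. The constant $p>0$ and the bounded signals $\theta_1,\theta_2,d$ are unknown. The scalar function $b$ and the $\mathbb R^3$-valued functional $L$ are also unknown. They satisfy $|b(x,y)|\le|y|$ and $|L(w,y)|\le\|w\|+|y|$, where $\|\cdot\|$ is the norm of $L^2(0,1)$. The uncertainty is unmatched, and the nominal system has no smooth stabilizer [4].

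Given $\varepsilon,\Gamma>0$, put $a=\min(1/2,\varepsilon/4)$, $c=a\cos\vartheta$ and $s=a\sin\vartheta$. We use the transverse-function coordinates of [20],

$$\zeta=(y_1-c,\ y_2-s,\ y_3+cy_2-sy_1)',\qquad W=|\zeta|^2/2.$$

The vector $\psi=(\nabla_yWg_1,\nabla_yWg_2,W_\vartheta)'$ has components

$$\psi_1=\zeta_1-(y_2+s)\zeta_3,\quad\psi_2=\zeta_2+(y_1+c)\zeta_3,\quad\psi_3=s\zeta_1-c\zeta_2-(cy_1+sy_2)\zeta_3.$$

The controller is

$$\begin{aligned}(u_1,u_2,\dot\vartheta)'&=-32a^{-4}(1+|y|^2)\big(1+\exp(z)+|\zeta|^2\big)\psi,\\ \dot z&=\Gamma\exp(-z)(|y|-\varepsilon)^+.\end{aligned}\tag{3.2}$$

As in [13], we do not address the existence of solutions of (3.1).

**Theorem 4:** *Consider a solution of (3.1), (3.2) on $\mathbb R_+$ with $(y,z,\vartheta)$ locally absolutely continuous and*

$$w\in C^0(\mathbb R_+;L^2)\cap C^1((0,+\infty);L^2)\cap C^0((0,+\infty);H^2\cap H_0^1).$$

*Then $y,\|w\|,z,u,\dot\vartheta$ are bounded, and*

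$$\limsup_{t\to+\infty}|y(t)|\le\varepsilon,\qquad\limsup_{t\to+\infty}\|w(t,\cdot)\|\le\frac{\varepsilon}{p\pi^2}\limsup_{t\to+\infty}|\theta_1(t)|.\tag{3.3}$$

**Proof of Theorem 4:**

1) Direct substitution gives $\psi_3-s\psi_1+c\psi_2=a^2\zeta_3$. Hence $|\zeta_3|\le\sqrt2\,|\psi|/a^2$. Also $|(\zeta_1,\zeta_2)|\le|\psi|+(1+|y|)|\zeta_3|$. It follows that $|\zeta|\le4a^{-2}(1+|y|)|\psi|$.

Moreover, $|\nabla_yW|\le2|\zeta|$ and $|y|\le2|\zeta|+2a$. With $\Delta=\theta_2L+d$, differentiation of $W$ therefore gives, almost everywhere,

$$\frac d{dt}|\zeta|\le-\big(1+\exp(z)+|\zeta|^2\big)|\zeta|+2|\Delta|.\tag{3.4}$$

2) Integration by parts and Wirtinger's inequality give

$$\frac d{dt}\|w\|^2\le-p\pi^2\|w\|^2+\frac{\theta_1^2}{p\pi^2}|y|^2.\tag{3.5}$$

Put $R(t)=\|\zeta\|_{[0,t]}$. By (3.5), $\|\Delta\|_{[0,t]}\le c_0(1+R(t))$ with $c_0$ independent of $t$. The cubic term in (3.4) then yields

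$$R(t)\le\max\Big(|\zeta(0)|,\ \big(2c_0(1+R(t))\big)^{1/3}\Big).$$

So $|\zeta|\le\bar R$ and $|\Delta|\le D$ for some constants $\bar R,D$, and $y$ and $\|w\|$ are bounded.

3) If $\exp(z(t_0))\ge8D/\varepsilon$, then (3.4) gives $|\zeta(t)|\le\bar R\exp(t_0-t)+\varepsilon/4$ for $t\ge t_0$. Thus $|y(t)|\le2\bar R\exp(t_0-t)+\varepsilon$. Integrating the update law from the first such $t_0$, if there is one, we obtain

$$\exp(z(t))\le\max\big(\exp(z(0)),8D/\varepsilon\big)+2\Gamma\bar R.$$

4) Consequently $u,\dot\vartheta,\dot y$ are bounded. The function $(|y|-\varepsilon)^+$ is Lipschitz and integrable, so it tends to zero by Barbălat's lemma. This and (3.5) give (3.3). ◁

The same plant shows that the phase cannot be dropped from Theorem 1. Take $\theta_1=\theta_2=0$, $w=0$, $d=(0,0,1)'$, $z_0=0$ and $V=|y|^2$. Suppose that a locally Lipschitz feedback $u=k(y,z)$ with (2.8) achieved (2.13), with $\beta(s,0)=s$.

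Solutions starting on the sphere $V=\varepsilon/2$ would stay in the deadzone. They would therefore follow the flow of $X=g\,k(\cdot,0)+d$, and would lie strictly inside the sphere after a common time. The field $X$ has no zero, and none of these solutions is periodic. Hence $y\mapsto(e^{tX}(y)-y)/t$ is a nonvanishing homotopy on the sphere from $X$ to a map of degree $-1$. This forces a zero of $X$ inside the sphere, a contradiction.

## 4. Proofs of Main Results

**Proof of Lemma 1:** The spaces $\mathcal E_r(y)$ are non-decreasing in $r$. Hence they equal a fixed space $\mathcal E$ for all $r\le r_0$, for some $r_0>0$. It suffices to find a $g$-tangent $N$ through $y$ with $T_yN=\mathcal E$. Let $q=\dim\mathcal E$. If $q=0$, then $g(y)=0$ and we take $N=\{y\}$.

Otherwise choose words $\Psi_1,\dots,\Psi_q$ of length less than $r_0/(2q+2)$ such that the fields $Y_j=\Psi_j^*g_{i_j}$ form a basis of $\mathcal E$ at $y$. Near $y$ and for small $t$, the flow $e^{tY_j}=\Psi_j^{-1}\circ e^{tg_{i_j}}\circ\Psi_j$ is a word. For small $s\in\mathbb R^q$ put

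$$\Xi_s^j=e^{s_jY_j}\circ\dots\circ e^{s_1Y_1},\qquad\iota(s)=\Xi_s^q(y).$$

Since $\partial_j\iota(0)=Y_j(y)$, the map $\iota$ embeds a small neighborhood of $0$ onto a $q$-dimensional submanifold $N$ with $T_yN=\mathcal E$. The chain rule gives

$$\partial_j\iota(s)=D\Xi_s^q(y)\,(\Psi_j\circ\Xi_s^j)^*g_{i_j}(y),\qquad g_i(\iota(s))=D\Xi_s^q(y)\,(\Xi_s^q)^*g_i(y).$$

For small $s$, all words in these formulas have length less than $r_0$. The first formula and a dimension count show that $T_{\iota(s)}N=D\Xi_s^q(y)\mathcal E$. The second then shows that $N$ is $g$-tangent. ◁

**Proof of Lemma 2:** Choose a closed set $S_1\subseteq\Omega$ whose interior contains $S$.

<u>Step 1:</u> Local words.

Fix $\bar x\in S_1$. Let $\chi$ be smooth, equal to $1$ for $|x-\bar x|\le1/2$ and to $0$ for $|x-\bar x|\ge1$. A *cut-off word* is a word formed with the fields $\chi g_i$. It is a diffeomorphism of $\mathbb R^{n+k}$ that equals the identity outside the unit ball around $\bar x$. Its inverse is a cut-off word of the same length.

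By Gronwall's inequality, cut-off words tend to the identity in the $C^1$ norm as their length tends to zero, uniformly in the number of factors. So there is $r>0$ such that every cut-off word $\Psi$ of length less than $r$ satisfies, on all of $\mathbb R^{n+k}$,

$$\begin{gathered}|\Psi(x)-x|\le\tfrac14,\qquad|D(\Psi^{-1})|\le2,\qquad\Psi^{-1}(S)\subseteq S_1,\\|V\circ\Psi^{-1}-V|+|\nabla(V\circ\Psi^{-1})-\nabla V|\le\eta/2.\end{gathered}\tag{4.1}$$

The first inequality, applied to the initial segments of $\Psi$, shows that the cut-off has no effect near $\bar x$. By Lemma 1 and the hypothesis on $\Omega$, we can therefore choose such a $\Psi$ and an index $i$ with $\nabla V\,\Psi^*g_i\ne0$ at $\bar x$, and hence on a neighborhood of $\bar x$.

Cover each compact set $S_1\cap\{\nu\le|x|\le\nu+1\}$, $\nu=0,1,\dots$, by finitely many of these neighborhoods with centers in that set. We obtain a finite or infinite sequence of cut-off words $\Psi_1,\Psi_2,\dots$. Only finitely many of their centers lie in any bounded set. At each point of $S_1$ we have $\nabla V\,\Psi_j^*g_i\ne0$ for some $i,j$.

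<u>Step 2:</u> A loop through all these words.

Let $I_j=[4^{-j},2\cdot4^{-j}]\subset\mathbb S$, and write $\Psi_j=e^{t_\nu X_\nu}\circ\dots\circ e^{t_1X_1}$. Choose smooth functions $a_1,\dots,a_\nu$ with values in $[0,1]$, supported in the interior of $I_j$, such that $a_i=1$ on the support of $a_{i+1}$ and $a_\nu$ attains the value $1$. Set

$$\Phi_\vartheta=e^{a_\nu(\vartheta)t_\nu X_\nu}\circ\dots\circ e^{a_1(\vartheta)t_1X_1}\quad\text{for }\vartheta\in I_j,$$

and let $\Phi_\vartheta$ be the identity for $\vartheta\notin\bigcup_jI_j$.

On a bounded set of $x$ only finitely many intervals have any effect. Hence $\Phi_\vartheta(x)$ and $\Phi_\vartheta^{-1}(x)$ are smooth on $\mathbb R^{n+k}\times\mathbb S$. Each $\Phi_\vartheta$ satisfies (4.1), and each $\Psi_j$ equals $\Phi_\vartheta$ for some $\vartheta$.

Where $a_i$ has nonzero derivative, the earlier functions are locally equal to $1$ and the later ones are locally equal to $0$. Therefore

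$$\partial_\vartheta\Phi_\vartheta(x)\in\operatorname{span}\{g_i(\Phi_\vartheta(x)):1\le i\le m\}.\tag{4.2}$$

<u>Step 3:</u> Construction of $W$.

Let $G(x,\vartheta)$ be the matrix with columns $\Phi_\vartheta^*g_i(x)$. Put $A=|\nabla VG|^2$, and let $\bar A(x)$ be the mean of $A(x,\cdot)$ over $\mathbb S$. By Steps 1 and 2, $\bar A>0$ on $S_1$. The function

$$H(x,\vartheta)=\int_0^\vartheta\big(A(x,s)-\bar A(x)\big)\,ds$$

is smooth on $\mathbb R^{n+k}\times\mathbb S$. Choose a smooth function $\lambda(x)>0$ such that

$$\begin{aligned}|\nabla(\lambda H)G|^2&<\bar A&&\text{on }S_1\times\mathbb S,\\|\lambda H|+2|\nabla(\lambda H)|&\le\tfrac12\eta(\Phi_\vartheta(x))&&\text{everywhere}.\end{aligned}\tag{4.3}$$

On each compact set of $x$, (4.3) holds once $\lambda+|\nabla\lambda|$ is below a positive constant. So we may take $\lambda=\sum_\nu c_\nu\chi_\nu$, where $(\chi_\nu)$ is a locally finite partition of unity with compact supports and the constants $c_\nu>0$ are small enough.

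Define $W$ by

$$W(\Phi_\vartheta(x),\vartheta)=V(x)+\lambda(x)H(x,\vartheta).\tag{4.4}$$

Then (4.1) and (4.3) give (2.16).

Suppose that $\nabla Wg=0$ and $W_\vartheta=0$ at a point $(\Phi_\vartheta(x),\vartheta)\in S\times\mathbb S$. By (4.1), $x\in S_1$. Differentiating (4.4) in $\vartheta$ and using (4.2) gives $A(x,\vartheta)=\bar A(x)$. Differentiating (4.4) along the columns of $G$ gives $\nabla VG=-\nabla(\lambda H)G$. By (4.3), this implies $A(x,\vartheta)<\bar A(x)$. The contradiction proves (2.17). ◁

The next lemma converts Lemma 2 into a feedback.

**Lemma 3:** *Let (H1) hold and let $V\in C^\infty(\mathbb R^{n+k})$. Let the vector field $F$ and the functions $Q\ge0$ and $M\ge1$ be continuous on $\mathbb R^{n+k}$. Let $C$ be a nonempty closed set on which $Q>0$, and let $O\supseteq C$ be open. Suppose that, for $x\in O$,*

$$\nabla V(x)\perp\mathcal D(y)\ \Longrightarrow\ \nabla V(x)F(x)\le-Q(x).\tag{4.5}$$

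*Then for every $\eta_0>0$ there exist smooth $W(x,\vartheta)$ and $K(x)>0$, with $|W-V|\le\eta_0$, that have the following property. The derivative of $W$ along*

$$\dot x=F+gBu+P\Delta,\qquad u=-K(\nabla Wg)',\qquad\dot\vartheta=-KW_\vartheta$$

*is at most $-Q(x)/2$ whenever $x\in C$, $|\Delta|\le M(x)$ and $v'Bv\ge|v|^2/M(x)$ for all $v$.*

**Proof:** For a row vector $q$ put $J(x,q)=qF(x)+M(x)|qP(y)|$. Define

$$\Omega=\{x\in O:J(x,\nabla V)>-Q\},\qquad S=\{x\in C:J(x,\nabla V)\ge-3Q/4\}.$$

The set $\Omega$ is open and contains the closed set $S$. If $x\in O$ and $\nabla V\perp\mathcal D$, then $\nabla VP=0$ by (H1), so $x\notin\Omega$ by (4.5). We may thus apply Lemma 2 with

$$\eta=\min\left(\eta_0,\ \frac{Q+\operatorname{dist}(\cdot,C)}{4(1+|F|+M|P|)}\right).$$

This gives $W$ with $|W-V|\le\eta_0$ and $J(x,\nabla W)\le J(x,\nabla V)+Q/4$ on $C\times\mathbb S$.

Put $\Sigma=|\nabla Wg|^2+W_\vartheta^2$. At a zero of $\Sigma$ in $C\times\mathbb S$ we have $x\notin S$, and so $J(x,\nabla W)<-Q/2$. Therefore

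$$M\,\big(J(x,\nabla W)+Q/2\big)^+/\,\Sigma,$$

extended by zero where $\Sigma=0$, is continuous on $C\times\mathbb S$. It is bounded on bounded subsets, so some smooth $K(x)>0$ majorizes it. Under the stated conditions,

$$\dot W\le J(x,\nabla W)-K\Sigma/M\le-Q/2.\qquad ◁$$

The last lemma closes the loop with the unmeasured dynamics and the update law. It serves for both Theorem 1 and Theorem 3.

**Lemma 4:** *Let (H2) hold. Let $V$ be locally Lipschitz, positive definite and radially unbounded, with $\gamma_1(|y|)\le\gamma(V(y))$ and $\gamma\in\mathcal K_\infty$. For every $\sigma\in\mathcal{KL}$ there is $\omega_0\in\mathcal{KL}$, depending only on $\sigma,\beta_w,\gamma$, with the following property.*

*Let $0<\varepsilon_0\le\varepsilon$, $\Gamma>0$ and $\rho\in\mathcal K_\infty$ with $\rho\le\gamma^{-1}/4$. Let $d,\delta\in L^\infty$, let $y$ be continuous on $[0,t_{\max})$, and let $w,z$ solve (2.2), (2.8) there. Suppose that a locally bounded function $v\ge V(y)$ satisfies*

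$$v(t)\le\max\big(\sigma(v(t_0),t-t_0),\ \varepsilon_0,\ \rho(E(t_0,t))\big)\quad\text{for }0\le t_0\le t<t_{\max}.\tag{4.6}$$

*Put $X=\max\big(v,\frac12\gamma^{-1}(|w|)\big)$ and*

$$c=\max\Big(\varepsilon,\ \rho\big((\|d\|_\infty-\exp(z_0))^+\big),\ \gamma^{-1}(\gamma_2(\|\delta\|_\infty))\Big),\qquad\bar X=\max\big(\omega_0(X(0),0),c\big).$$

*Then, on $[0,t_{\max})$,*

$$X(t)\le\max\big(\omega_0(X(0),t),c\big),\tag{4.7}$$

$$\exp(z(t))\le\max\big(\exp(z_0),\|d\|_\infty,\gamma(2\bar X)\big)+\Gamma\int_0^{+\infty}\big(\sigma(\bar X,s)-\varepsilon\big)^+ds.\tag{4.8}$$

*If moreover $t_{\max}=+\infty$ and $y$ is Lipschitz, then (2.9) and (2.10) hold.*

**Proof:** Since $z$ is non-decreasing and $\rho\le\gamma^{-1}/4$, we have

$$\rho(E(t_0,t))\le\max\Big(\tfrac12\sup_{[t_0,t]}X,\ c\Big).$$

Together with (2.5) and (4.6), this gives

$$X(t)\le\max\Big(\hat\sigma(X(t_0),t-t_0),\ \tfrac12\sup_{[t_0,t]}X,\ c\Big),\tag{4.9}$$

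where $\hat\sigma(s,t)=\max\big(\sigma(s,t),\frac12\gamma^{-1}(\beta_w(\gamma(2s),t))\big)$.

Let $X(0)\le s$ and $R=\hat\sigma(s,0)$. Taking $t_0=0$ and suprema in (4.9) gives $X\le\max(R,c)$. If $c\ge R$, then $X\le c$. Otherwise choose $\tau_\nu\ge1$ with $\hat\sigma(R,\tau_\nu)\le2^{-\nu}R$. Induction in (4.9) gives

$$X(t)\le\max(2^{-\nu}R,c)\quad\text{for }t\ge\tau_1+\dots+\tau_\nu.$$

The times $\tau_\nu$ depend only on $s$ and $\hat\sigma$. Let $\phi(s,t)$ be the supremum of $X(t)$ over all $c>0$ and all locally bounded $X\ge0$ that satisfy (4.9), $X(0)\le s$ and $X(t)>c$, with $\sup\emptyset=0$. Then (F) applies to $\phi$ and gives (4.7).

In particular, $|w|\le\gamma(2\bar X)$. If $\exp(z)$ never reaches the maximum that appears in (4.8), that estimate is clear. Otherwise let $t_0$ be the first time it does. Then $E(t_0,t)=0$ for $t\ge t_0$, and (4.6) gives

$$\frac d{dt}\exp(z(t))=\Gamma\big(V(y(t))-\varepsilon\big)^+\le\Gamma\big(\sigma(\bar X,t-t_0)-\varepsilon\big)^+.$$

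Integration proves (4.8). The integrand in (4.8) vanishes for large $s$, locally uniformly in $\bar X$. The bound is therefore finite, continuous and non-decreasing in $\bar X$.

Under the final hypotheses, $(V(y(t))-\varepsilon)^+$ is integrable and Lipschitz. Barbălat's lemma gives (2.9). Letting first $t\to+\infty$ and then $t_0\to+\infty$ in (2.5) gives (2.10). ◁

**Proof of Theorem 1:** Choose a Lipschitz positive definite function $\alpha$ on $\mathbb R_+$ with

$$\alpha(s)\le\tfrac12\min\{Q(y):s\le V(y)\le s+1\}.$$

Let $\beta(s,\cdot)$ solve $\dot\beta=-\alpha(\beta)$ with $\beta(s,0)=s$. Then $\beta\in\mathcal{KL}$. Let $\omega$ be the function $\omega_0$ of Lemma 4 for $\sigma=2\beta$.

Given $\varepsilon,\Gamma,\rho$, put $\eta_0=\min(1,\varepsilon)/16$ and $\bar\rho=\frac12\min(\rho,\gamma^{-1}/4)$. Apply Lemma 3 with $x=(y,z)$, $O=\mathbb R^{n+1}$, $C=\{V(y)\ge2\eta_0\}$ and

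$$F=\big(f(y),\ \Gamma\exp(-z)(V(y)-\varepsilon)^+\big),\qquad M=\mu\big(|y|+\exp(z)+\bar\rho^{-1}(V(y))\big).$$

Since $V$ does not depend on $z$, condition (4.5) is (H3). This defines $W$ and $K$.

The closed loop is locally Lipschitz in the state, so it has a unique maximal solution on some interval $[0,t_{\max})$. Along this solution put $Y=W-\eta_0$, so that

$$V(y)-2\eta_0\le Y\le V(y).$$

Fix $t_0\le t<t_{\max}$ and let $c_1=\max\big(2\eta_0,\bar\rho(E(t_0,t))\big)$. For almost every $s\in[t_0,t]$ with $Y(s)\ge c_1$, we have $x(s)\in C$ and

$$\max(|w(s)|,|d(s)|)\le\exp(z(t_0))+E(t_0,t)\le\exp(z(s))+\bar\rho^{-1}(V(y(s))).$$

By (2.3) and Lemma 3, at such times $\dot Y\le-Q(y)/2\le-\alpha(Y)$. The comparison principle yields $Y(t)\le\max\big(\beta(V(y(t_0)),t-t_0),c_1\big)$. Hence

$$V(y(t))\le\max\big(\beta(V(y(t_0)),t-t_0),\ \bar\rho(E(t_0,t))\big)+\varepsilon/4.\tag{4.10}$$

The case $t_0=0$ gives (2.13). Inequality (4.10) also gives (4.6) for $v=V(y)$, with $\sigma=2\beta$, $\varepsilon_0=\varepsilon/2$ and $2\bar\rho$ in place of $\rho$. Lemma 4 now gives (2.11) and (2.12) on $[0,t_{\max})$, where $Z$ is the logarithm of the right-hand side of (4.8).

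The state is bounded, so $t_{\max}=+\infty$ and $u,\dot\vartheta,\dot y$ are bounded. The last part of Lemma 4 gives (2.9) and (2.10). ◁

**Remark.** If $m=1$, then $\mathcal D(y)=\operatorname{span}\{g(y)\}$, so Lemma 2 holds with $W=V$ and the phase drops out. For the plants of [13] we may also include in $F$ the term $g\,u_0(y,z)$, where $u_0$ is the feedback (2.7) of that paper, since this does not affect (4.5). The feedback $u=u_0-K\nabla Vg$ then gives (2.9)–(2.13). The added term contributes $-K(\nabla Vg)^2\le0$ to $\dot V$. The dissipation inequalities (4.14) and (4.15) of [13] therefore persist, and so do all conclusions of Theorem 1 there.

**Proof of Theorem 2:** Number the columns of $P$ so that $P_1(\bar y)\notin\mathcal D(\bar y)$. All components of $d$ except $d_1$ are taken to be zero.

(a) By (2.4), there is a $g$-tangent $N$ through $\bar y$ with $P_1(\bar y)\notin T_{\bar y}N$. Choose local coordinates centered at $\bar y$ in which $N$ is a linear subspace $\Lambda\subseteq\{x_n=0\}$ and $P_1(\bar y)$ is the last basis vector $\mathbf e_n$. Now straighten $P_1$ by flowing from the hyperplane $\{x_n=0\}$. This fixes the hyperplane pointwise. In the resulting coordinates, near $0$, we have $P_1=\mathbf e_n$ and the $g_i$ are tangent to $\Lambda$.

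The germ of this coordinate change extends to a diffeomorphism of $\mathbb R^n$: multiply its nonlinear Taylor remainder by a cut-off function rescaled to a sufficiently small ball. We therefore have global coordinates $x$ in which the two properties hold for $|x|<4c$, for some $c>0$.

In these coordinates put

$$x^*=c\,\mathbf e_n,\qquad f=x^*-x,\qquad V=|x-x^*|^2,\qquad d_1=-c,\qquad\varepsilon=c^2/2.$$

Then $\nabla Vf=-2V$. A solution with $x(0)=0$ and $V\le c^2+\varepsilon$ stays in $|x|\le3c$. There it obeys $\dot x=-x+g(x)u$. All vector fields in this equation are tangent to $\Lambda$, so $x(t)\in\Lambda$ for all $t$ by uniqueness. Hence $V(x(t))\ge c^2>\varepsilon$ for all $t$.

(b) Near $\bar y$, the distribution $\mathcal L$ is involutive and has constant rank. Also $P_1(\bar y)\notin\mathcal L(\bar y)$. By Frobenius' theorem there is a smooth function $H$ with $\nabla Hg=0$ and $\nabla HP_1\ge1$ on a closed ball of some radius $r>0$ around $\bar y$.

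Take $d_1=1+\max|\nabla Hf|$, the maximum being over this ball. Then $\dot H\ge1$ in the ball, for every input. Since $H$ is bounded there, no solution remains in the ball for all large times. ◁

**Proof of Theorem 3:** For necessity, take $\varepsilon=r$, $w_0=0$, $d=0$ and $\delta=0$. Estimate (2.11) bounds $|w|$ by a constant independent of $z_0$. Choose $\exp(z_0)$ above this constant. Then (2.13) gives $|y(t)|\le\beta(|y_0|,t)+r$. Since $y$ solves (2.15) with $v_1=Bu$ and $v_2=\Delta$, (H4) holds.

For sufficiency we may assume $\rho\le\gamma^{-1}/4$. Put $\kappa(s)=s+\beta_0(s,0)$. For $s>0$, let $T(s)$ be the least $T\ge1$ with $\beta_0(s,T)\le s/16$. The function $T$ is bounded on compact subsets of $(0,+\infty)$. Let $\varepsilon_0\in(0,\varepsilon/4]$, to be fixed in Step 3, and put $r_0=\kappa^{-1}(\varepsilon_0)$.

<u>Step 1:</u> Construction of the modes.

Fix $\bar y\in\mathbb R^n$, and put $s=\max(|\bar y|,r_0)$ and $T=T(s)$. Use (H4) with $r=s/16$, and approximate the controls on $[0,T]$ by smooth ones. We obtain a smooth curve $\xi:\mathbb R\to\mathbb R^n$ with $\xi(0)=\bar y$ and

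$$|\xi(\tau)|\le\beta_0(s,\tau)+s/8\quad\text{for }\tau\in[0,T].$$

It solves (2.15), with bounded smooth controls, on a bounded open interval $I\supset[0,T]$.

Let $L$ be a Lipschitz constant of $y\mapsto f(y)+g(y)v_1(\tau)+P(y)v_2(\tau)$ on $|y-\xi(\tau)|\le s$, uniform in $\tau\in I$. Define

$$V_{\bar y}(y,\tau)=(16/s)^2\exp\big(2(L+1)(T-\tau)\big)\,|y-\xi(\tau)|^2.$$

If $\tau\in[0,T]$ and $V_{\bar y}\le1$, then $|y-\xi(\tau)|\le s/16$. Take $x=(y,\tau,z)$ and

$$F=\big(f(y),\ 1,\ \Gamma\exp(-z)(|y|-\varepsilon)^+\big),$$

$$O=\{\tau\in I,\ |y-\xi(\tau)|<s\},\qquad C=\{\tau\in[0,T],\ \tfrac14\le V_{\bar y}\le1\}.$$

Suppose that $x\in O$ and $\nabla V_{\bar y}\perp\mathcal D(y)$. Then $y-\xi$ is orthogonal to the columns of $g(y)$ and, by (H1), to those of $P(y)$. Hence

$$(y-\xi)'\big(f(y)-\dot\xi\big)=(y-\xi)'\big(f(y)+g(y)v_1+P(y)v_2-\dot\xi\big)\le L|y-\xi|^2.$$

This gives $\nabla V_{\bar y}F\le-2V_{\bar y}$. Lemma 3 therefore applies with $Q=V_{\bar y}$, $\eta_0=1/8$ and

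$$M=\mu\big(|y|+\exp(z)+\rho^{-1}(\kappa(2\kappa(s)))\big).$$

It yields functions $W_{\bar y}$ and $K_{\bar y}$.

The open balls $\{V_{\bar y}(\cdot,0)<1/4\}$ cover $\mathbb R^n$. Choose a countable subcover with finitely many centers in each bounded set, and index the corresponding data by $j$. This defines the controller. We call $s_j$ the *level* of mode $j$, and we take the active mode to be right-continuous in time.

<u>Step 2:</u> Evolution of the levels.

Consider a solution on the maximal interval $[0,t_{\max})$ whose compact subintervals contain finitely many switchings. The construction gives three facts.

* When mode $j$ is selected, $s_j\le\max(2|y|,r_0)$.
* While it is active, $|y|\le\beta_0(s_j,\tau)+3s_j/16\le\kappa(s_j)$. So the next level is at most $2\kappa(s_j)$.
* If it ends with $\tau=T_j$, then $|y|\le s_j/4$. So the next level is at most $\max(s_j/2,r_0)$.

Fix $t_0\le t<t_{\max}$. Suppose that mode $j$ starts and ends within $[t_0,t]$, and that it ends with $V_j=1$. We claim that

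$$\kappa(2\kappa(s_j))<\rho(E(t_0,t)).$$

Otherwise (2.3) shows that the conditions of Lemma 3 on $\Delta$ and $B$ hold almost everywhere during this mode. Then $W_j$ is non-increasing on the last interval on which $V_j$ passes from $1/4$ to $1$. This contradicts $|W_j-V_j|\le1/8$.

Let $l_0,\dots,l_\nu$ be the successive levels on $[t_0,t]$, and put $c_1=\max\big(r_0,\kappa^{-1}(\rho(E(t_0,t)))\big)$. We have shown that

$$l_1\le2\kappa(l_0),\qquad l_{i+1}\le\max(l_i/2,c_1)\quad\text{for }1\le i<\nu.\tag{4.11}$$

In particular, $l_\nu\le\max(2\kappa(l_0),c_1)$.

Now let $0<a<R$, and suppose that $l_0\le R$ and $l_\nu>\max(a,c_1)$. By (4.11), $\nu\le1+\log_2(2\kappa(R)/a)$, and all the levels lie in $[\kappa^{-1}(a/2),2\kappa(R)]$. A mode of level $s$ lasts at most $T(s)$. Hence $t-t_0$ is bounded by a number that depends only on $a,R,\beta_0$.

By (F), there is $\sigma_0\in\mathcal{KL}$, depending only on $\beta_0$, with $l_\nu\le\max(\sigma_0(l_0,t-t_0),c_1)$. Thus $v(t)=\kappa(s_{j(t)})\ge|y(t)|$ satisfies (4.6) with

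$$\sigma(s,t)=\kappa\big(\sigma_0(\kappa^{-1}(s),t)\big).$$

<u>Step 3:</u> Conclusion.

Let $\omega_0$ be given by Lemma 4. Neither $\sigma$ nor $\omega_0$ depends on $\varepsilon_0,\varepsilon,\Gamma,\rho$. Fix $\varepsilon_0\le\varepsilon/4$ so small that $\sigma(\varepsilon_0,0)$ and $\omega_0(\varepsilon_0,0)$ are at most $\varepsilon/4$. The selection rule gives

$$v(0)\le\max\big(\kappa(2|y_0|),\varepsilon_0\big),\qquad X(0)\le\max\big(\kappa(2U(y_0,w_0)),\varepsilon_0\big).$$

Hence (4.6), (4.7) and (4.8) give (2.13), (2.11) and (2.12) on $[0,t_{\max})$, with

$$\beta(s,t)=\sigma(\kappa(2s),t),\qquad\omega(s,t)=\omega_0(\kappa(2s),t).$$

By (4.7), $v$ is bounded, so only finitely many modes are used. Since $y,w,z$ are bounded, so are $u,\dot\vartheta,\dot y$ and the time derivative of the active $V_j$. Between two switchings, either a time $T_j\ge1$ elapses or $V_j$ rises from below $1/4$ to $1$. The times between switchings therefore have a positive lower bound, and $t_{\max}=+\infty$. The last part of Lemma 4 gives (2.9) and (2.10). ◁

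## 5. Concluding Remarks

Partial-state DADS does not require that the control be able to cancel the uncertainty. The relevant condition is tangency of the uncertainty to the local orbits of the control vector fields. Under this condition and p-ISS of the unmeasured dynamics, one gain and one phase suffice when a CLF relative to the orbits exists. With switching, asymptotic controllability suffices and is necessary.

Three limitations remain. First, Theorem 2 characterizes pairs $(g,P)$ over all drifts and set points. An individual plant may still admit DADS without (H1), for example when the unmatched uncertainty vanishes near the target. Second, the growth functions $\mu$ and $\gamma_1$ must be known, as their analogues are in [13]. Third, the general construction gives no useful estimate of the control amplitude or of the phase velocity. It would be of interest to find their least possible growth as $\varepsilon\to0$, in terms of the length of the brackets needed to generate $P$.
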